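# When is online least-square learning as good as offline regularization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare one-pass least-square learning in a reproducing kernel Hilbert space (RKHS) with offline Tikhonov regularization, distribution by distribution and for arbitrary square integrable noise. We first show that online gradient descent is not competitive in this sense. For a spline kernel and one fixed bounded distribution whose regression function lies in the RKHS, it is slower than Tikhonov regularization by a power of the sample size $T$, however its step sizes, regularization and averaging are tuned. An unbounded loss becomes possible exactly when the offline parameter $\lambda$ falls below the order $T^{-1/2}$. We then give a variance reduced online algorithm, with the same order of cost and with step sizes independent of $T$, which has no such loss. Its distance to the Tikhonov estimator is a vanishing fraction of that estimator's own error as soon as $\lambda T\to\infty$. This holds uniformly over all kernels and all distributions whose regression function lies in the closure of the RKHS. Finally, the condition $\lambda T\to\infty$ is necessary for every one-pass algorithm with subquadratic memory.

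**Short Title:** Online versus offline learning

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, Tikhonov regularization, variance reduction, lower bounds.

**AMS Subject Classification Numbers:** 68Q32, 62G08, 62L20, 68W27.

## 1 Introduction

Let $\rho$ be a probability measure on $Z=X\times\mathbb R$, where $X$ is a compact subset of a Euclidean space. Our only standing assumption on $\rho$ is $\int_Z y^2d\rho<\infty$. We write $\rho_X$ for the marginal on $X$, $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_X}$, and $f_\rho(x)=\mathbb E[y\mid x]$ for the regression function. The excess least-square error of a function $f$ is then $\|f-f_\rho\|_\rho^2$.

Fix a Mercer kernel $K$ on $X$ with RKHS $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Let $z_t=(x_t,y_t)$, $t\in\mathbb N$, be independent samples from $\rho$, and let $\mathbf z=\{z_1,\dots,z_T\}$. The *offline* or *Tikhonov* estimator with parameter $\lambda>0$ is
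$$
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T(f(x_t)-y_t)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}
$$
*Online gradient descent* reads each sample once. It starts from $h_1=0$ and computes
$$
h_{t+1}=h_t-\eta_t\big((h_t(x_t)-y_t)K_{x_t}+\gamma_th_t\big),\qquad \hat h=\sum_{t=1}^{T+1}\omega_th_t.\tag{1.2}
$$
Here $\eta_t\ge0$ are step sizes, $\gamma_t\ge0$ are regularization parameters, and the weights $\omega_t\ge 0$ sum to one. The last iterate and the usual averages are special cases of $\hat h$.

Ying and Pontil [20] analyzed the last iterate of (1.2) with no hypothesis on the capacity of $\mathcal H_K$. Their rates agree with those of (1.1) up to a logarithm, and they concluded that the online algorithm is competitive with the offline one. They also asked for bounds that improve when more is known about the kernel.

A comparison of worst-case rates does not say what is lost on a given problem. We therefore look for an online algorithm whose error equals that of (1.1) for all kernels and distributions at once. Such an algorithm would inherit every bound on the expected offline error, capacity dependent or not, together with its leading constant.

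We shall see that (1.2) is not such an algorithm. Step sizes large enough to learn the directions of small curvature keep $h_t$ fluctuating in the directions of large curvature. At later samples this fluctuation acts as output noise, even where the outputs are exact.

The remedy is to let the outputs enter only through long averages. Given windows $W_t\subseteq\{1,\dots,t\}$, set $f_1=u_1=0$ and
$$
\begin{aligned}
\bar f_t&=\frac1{|W_t|}\sum_{s\in W_t}f_s,\qquad \bar g_t=\frac1{|W_t|}\sum_{s\in W_t}(f_s(x_s)-y_s)K_{x_s},\\
u_{t+1}&=u_t-\eta_t\big((u_t(x_t)-\bar f_t(x_t))K_{x_t}+\bar g_t+\lambda_tu_t\big),\\
f_{t+1}&=(1-\eta_t\lambda_t)f_t+\eta_t\lambda_tu_{t+1}.
\end{aligned}\tag{1.3}
$$
The predictor after $T$ samples is $f_{T+1}$. Our main result is that $f_{T+1}$ and $f_{\mathbf z,\lambda_T}$ are the same estimator to first order whenever $T\lambda_T\to\infty$.

Section 2 states the results and relates them to earlier work. Section 3 decomposes the error of (1.3) and estimates its parts, and Section 4 completes the comparison with (1.1). Section 5 treats online gradient descent. Section 6 treats general algorithms with limited memory.

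## 2 Main results

Let $\kappa^2=\sup_xK(x,x)$ and $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$. Denote by $f_{\mathcal H}$ the orthogonal projection of $f_\rho$ onto the closure of $\mathcal H_K$ in $\mathcal L^2_{\rho_X}$. We have $f_{\mathcal H}=f_\rho$ for every $\rho$ if $K$ is universal, and also under any source condition $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$ with $\beta>0$.

The residuals $\varepsilon_t=y_t-f_{\mathcal H}(x_t)$ satisfy $\mathbb E[\varepsilon_tK_{x_t}]=0$. We compare both (1.1) and (1.3) with the *linearized estimator*
$$
\tilde f_{\mathbf z,\lambda}=(L_K+\lambda I)^{-1}\Big(L_Kf_{\mathcal H}+\frac1T\sum_{t=1}^T\varepsilon_tK_{x_t}\Big).
$$
Its error $\mathbb E\|\tilde f_{\mathbf z,\lambda}-f_{\mathcal H}\|_\rho^2$ equals
$$
\mathcal R(T,\lambda)=\|\lambda(L_K+\lambda I)^{-1}f_{\mathcal H}\|_\rho^2+\frac1T\int_Z(y-f_{\mathcal H}(x))^2\|(L_K+\lambda I)^{-1}K_x\|_\rho^2\,d\rho.\tag{2.1}
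$$
The letters $c,C$ denote positive absolute constants whose values may change from line to line.

### 2.1 Main theorems

Let $c_0\ge16^3$ be an absolute constant, to be fixed in Section 4. We call $\{\lambda_t:t\in\mathbb N\}$ a *regularization path* if
$$
\{\lambda_t\}\text{ is nonincreasing},\qquad\{t\lambda_t\}\text{ is nondecreasing},\qquad\lambda_1\ge c_0\kappa^2.\tag{2.2}
$$
The sequences $c_0\kappa^2t^{-\theta}$ with $0\le\theta\le1$ are examples. Any prescribed pair $(T,\lambda)$ with $\lambda T\ge c_0\kappa^2$ lies on the path $\lambda_t=\lambda T/t$.

The path determines the other parameters of (1.3). The step sizes are given by
$$
\delta_t=\Big(\frac{\kappa^2}{t\lambda_t}\Big)^{1/3},\qquad\eta_t=\frac1{\lambda_t(1+t\delta_t)}.\tag{2.3}
$$
The sequence $t\delta_t$ increases to infinity. Put $t_{-1}=t_0=1$ and, for $k\ge0$,
$$
t_{k+1}=\min\{t:t\delta_t\ge t_k\},\qquad W_t=\{t_{k-1},\dots,t\}\quad\text{for }t_k\le t<t_{k+1}.\tag{2.4}
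$$
None of these choices involves the final sample size. Each window consists of the previous epoch and the current one. Hence the algorithm stores six functions: $f_t$, $u_t$, and two running sums for each of the two epochs. It needs the same kernel evaluations as (1.2). For the linear kernel on $\mathbb R^d$ it stores $O(d)$ numbers and uses $O(d)$ operations per sample.

**Theorem 1.** *Let $\{\lambda_t\}$ be a regularization path, and define $\{f_t\}$ by (1.3), (2.3) and (2.4). For every $K$, every $\rho$ and every $T\in\mathbb N$,*
$$
\mathbb E\|f_{T+1}-\tilde f_{\mathbf z,\lambda_T}\|_\rho^2\le C\Big(\frac{\kappa^2}{T\lambda_T}\Big)^{1/3}\mathcal R(T,\lambda_T).\tag{2.5}
$$
*If $f_{\mathcal H}=f_\rho$, then also*
$$
\mathbb E\|f_{T+1}-f_{\mathbf z,\lambda_T}\|_\rho^2\le C\Big(\frac{\kappa^2}{T\lambda_T}\Big)^{1/3}\,\mathbb E\|f_{\mathbf z,\lambda_T}-f_\rho\|_\rho^2.\tag{2.6}
$$

The two estimators in (2.6) are computed from the same sample. The right-hand side contains the actual offline error, with no additive remainder. The noise may vanish, or its conditional variance may be any integrable function of $x$.

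**Corollary 1.** *If $T\lambda_T/\kappa^2\to\infty$, then*
$$
\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=(1+o(1))\,\mathbb E\|f_{\mathbf z,\lambda_T}-f_\rho\|_\rho^2=(1+o(1))\,\mathcal R(T,\lambda_T),
$$
*uniformly over all $K$ with the given $\kappa$ and all $\rho$ with $f_{\mathcal H}=f_\rho$.*

Explicit rates can now be read from (2.1).

**Corollary 2.** *Let $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$ with $0<\beta\le1$. Suppose that the integral in (2.1) is $O(\lambda^{-\nu})$, where $0\le\nu\le1$ and $2\beta+\nu\ge1$. Then the path $\lambda_t=c_0\kappa^2t^{-1/(2\beta+\nu)}$ gives*
$$
\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=O\big(T^{-2\beta/(2\beta+\nu)}\big).
$$

The value $\nu=1$ is always allowed. It gives the rate of [20] without the logarithm, and for $\beta\le1$; for step sizes independent of $T$, the range in [20] is $\beta\le1/2$. If the conditional variance is bounded and the eigenvalues of $L_K$ are $O(i^{-b})$ with $b>1$, then $\nu=1/b$ is allowed and we obtain the rate of [1].

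We turn to online gradient descent. Call the parameters of (1.2) *admissible* if they are deterministic and $\eta_t(\|L_K\|+\gamma_t)\le1$ for all $t$. They may depend on $T$, $K$ and $\rho$ in any way. This condition is weaker than the condition $\eta_t(\kappa^2+\gamma_t)\le1$ used in [20].

Our examples live on $X=[0,1]\cup\{2\}$. Let $\chi$ be the indicator of $[0,1]$. Take a summable sequence $\mu_k\in[0,1]$ and numbers $b_k$, vanishing when $\mu_k$ does, with $\sum_{\mu_k>0} b_k^2/\mu_k<\infty$. Set
$$
K(x,x')=1+\chi(x)\chi(x')\sum_{k\ge1}4\mu_k\cos2\pi k(x-x'),\qquad f_\rho(x)=\chi(x)\sum_{k\ge1}2b_k\cos2\pi kx.\tag{2.7}
$$
With probability $1/2$, the input is uniform on $[0,1]$ and $y=f_\rho(x)$. With probability $1/2$, the input is $2$ and $y$ is a fair random sign. Then $f_\rho\in\mathcal H_K$ and $y$ is bounded. For $\mu_k=k^{-2s}/2$, the restriction of $K$ to $[0,1]$ is the periodic spline kernel of order $s$ discussed in [20].

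**Theorem 2.** *Let $1/2<s<\alpha<s+1/2$, $\mu_k=k^{-2s}/2$ and $b_k=k^{-\alpha-1/2}$. There is $c_{\alpha,s}>0$ such that, for every $T$ and all admissible parameters in (1.2),*
$$
\mathbb E\|\hat h-f_\rho\|_\rho^2\ge c_{\alpha,s}\,T^{-\frac{4\alpha}{2\alpha+2s+1}}.\tag{2.8}
$$
*On the other hand, if $\lambda_t=c_0\kappa^2t^{-\theta}$ with $s/\alpha<\theta<1$, then both $f_{\mathbf z,\lambda_T}$ and $f_{T+1}$ have expected excess error $(1+o(1))/(2T)$.*

The exponent in (2.8) is smaller than $1$, and it approaches $2/3$ as $\alpha$ and $s$ approach $1/2$. The next theorem locates the point at which (1.2) ceases to be competitive.

**Theorem 3.** *(a) Let $1/T\le\lambda\le1$. There are a kernel with $\kappa=1$ and a distribution with $f_\rho\in\mathcal H_K$ such that, for all admissible parameters,*
$$
\mathbb E\|\hat h-f_\rho\|_\rho^2\ge\frac{c}{\lambda\sqrt T}\,\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2>0.
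$$
*(b) Let $\lambda T\ge c_0\kappa^2$, $\eta_t=1/(\lambda T)$, $\gamma_t=0$ and $\hat h=\frac1T\sum_{t=1}^Th_t$. Whenever $f_{\mathcal H}=f_\rho$,*
$$
\mathbb E\|\hat h-f_\rho\|_\rho^2\le C\Big(1+\frac{\kappa^4}{\lambda^2T}\Big)\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2.
$$

Thus (1.2) needs $T$ of order $(\kappa^2/\lambda)^2$ to come within a constant factor of (1.1), while (1.3) needs only order $\kappa^2/\lambda$.

Our last theorem shows that the condition $\lambda T/\kappa^2\to\infty$ in Corollary 1 is not an artifact of (1.3). We say that a possibly randomized algorithm *uses at most $m$ bits* if it compresses the first $\lfloor T/2\rfloor$ samples into one of at most $2^m$ states, and then computes its output from that state and the remaining samples. Every one-pass algorithm with $m$ bits of memory is of this kind.

Let $X$ be the unit sphere of $\mathbb R^d$ and $K(x,x')=x\cdot x'$. For $w\in\mathbb R^d$, let $\rho^w$ be the distribution under which $x$ is uniform and $y-w\cdot x$ is an independent standard Gaussian variable.

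**Theorem 4.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $d\ge c_1$, $T\ge c_1d$ and $0<\lambda\le1/d$. If an algorithm with output $\hat f$ uses at most $c_2d^2$ bits, then for some $\rho=\rho^w$,*
$$
\mathbb E\|\hat f-f_\rho\|_\rho^2\ge\Big(1+c_3\frac dT\Big)\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2.
$$

If $\lambda T\le A$ for a fixed $A\ge c_1$, we may take $d=\lfloor T/A\rfloor$. The error ratio then stays bounded away from one unless the algorithm keeps $\Omega(dT)$ bits, which is proportional to the number of entries of the data matrix.

### 2.2 Comparisons and discussions

We begin with error rates. After [20], Tarrès and Yao [17] studied online algorithms that follow a regularization path, an idea which (1.3) borrows. Capacity dependent rates were proved by Dieuleveut and Bach [4] for averaged iterates and by Guo and Shi [6] for the last iterate. These results control the noise through a uniform upper bound. Theorem 2 does not contradict them, since it concerns a distribution on which (1.1) does much better than the worst-case rate. Corollary 1 answers the question of [20] about additional information in a different way, by giving the leading term of the online error for each distribution.

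Next we discuss comparisons on individual distributions. Neu and Rosasco [12] showed that geometric averaging of (1.2) reproduces Tikhonov regularization at the level of means. Zou et al. [22] compared the two errors up to logarithmic factors for one-hot and Gaussian inputs. The closest result for general inputs is due to Kahalé [9]. His algorithm, a tail average of (1.2) that is regularized in an initial phase, comes within a factor $\log^2T$ of (1.1) when $\lambda$ is at least of order $1/T$. His analysis controls the noise covariance by a multiple of $L_K$. By Theorem 2, no comparison of this kind extends to arbitrary noise.

Polynomial gaps between (1.1) and (1.2) were known for hard problems, where $f_\rho\notin\mathcal H_K$ and the best $\lambda$ is far below $1/T$; see [14, 19]. In Theorem 2, by contrast, $f_\rho\in\mathcal H_K$ and $T\lambda_T\to\infty$. The underlying mechanism was identified by Jain et al. [7]. They showed that, for a constant step size and tail averaging, the step size needed for optimal variance depends on the noise covariance. Proposition 2 below shows that no admissible schedule of step sizes, regularization and averaging avoids the resulting loss.

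We now come to asymptotic efficiency. For a fixed finite dimensional problem, averaged stochastic gradient descent is efficient [15]. Frostig et al. [5] gave a streaming variance reduced method that competes with empirical risk minimization in finite samples. For ridge regression, their criterion is the regularized objective at a fixed $\lambda$, and their bound contains a term for the initial error. Both can be much larger than the excess error of (1.1), so their result does not yield (2.6).

The control variate in (1.3) is that of Johnson and Zhang [8]. Forming it from an averaged iterate and an averaged gradient was proposed by De, Taylor and Goldstein [3] for finite sums. What we add is the windowed form along a path, and an analysis in which every error term is a small multiple of $\mathcal R(T,\lambda_T)$. Our treatment of (1.1) uses the leave-one-out technique of Zhang [21]; see also [11].

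Quadratic memory lower bounds are known for approximating an empirical minimizer [2] and for noiseless regression to high accuracy [13, 16]. Theorem 4 concerns the leading constant of the statistical error at a fixed noise level.

Some questions remain open. We have determined the threshold for equivalence, but not the best power of $\kappa^2/(T\lambda_T)$ in Theorem 1, and our absolute constants are large. The bounds hold in expectation, and the path is not selected from the data. Algorithm (1.3) is analyzed in exact arithmetic, whereas Theorem 4 counts bits. Finally, (1.3) shares the saturation of Tikhonov regularization at $\beta=1$.

## 3 Error decomposition and basic estimates

We make two reductions in the proofs of all upper bounds.

First, we take $\kappa=1$. Dividing the kernel and the regularization parameters by $\kappa^2$, and multiplying the step sizes by $\kappa^2$, changes none of the estimators.

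Second, we assume $f_{\mathcal H}\in\mathcal H_K$. To justify this, take $g_n\in\mathcal H_K$ converging to $f_{\mathcal H}$ in $\mathcal L^2_{\rho_X}$ and replace $y$ by $y-f_{\mathcal H}(x)+g_n(x)$. The residuals are unchanged. For fixed $T$ and fixed parameters, (1.1), (1.2) and (1.3) are linear in the outputs, with coefficients bounded in $\mathcal H_K$. Moreover, $\tilde f_{\mathbf z,\lambda}$ and $\mathcal R$ depend continuously on $f_{\mathcal H}$. Hence our inequalities pass to the limit.

Let $L$ be the restriction of $L_K$ to $\mathcal H_K$, so that $\|f\|_\rho^2=\langle Lf,f\rangle_K\le\|f\|_K^2$. Choose an orthonormal eigenbasis $\{e_i\}$ of $\mathcal H_K$ with eigenvalues $\mu_i\in[0,1]$. Write $f^{[i]}=\mu_i^{1/2}\langle f,e_i\rangle_K$, so that $\|f\|_\rho^2=\sum_i(f^{[i]})^2$. With $b_i=f_{\mathcal H}^{[i]}$ and $\sigma_i^2=\mathbb E(\varepsilon_1K_{x_1}^{[i]})^2$, we have
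$$
\mathcal R(T,\lambda)=\sum_i\mathcal R_i(T,\lambda),\qquad\mathcal R_i(T,\lambda)=\frac{\lambda^2b_i^2+\sigma_i^2/T}{(\mu_i+\lambda)^2}.\tag{3.1}
$$
Define $M_tg=g(x_t)K_{x_t}-Lg$. If $g\in\mathcal H_K$ depends only on $z_1,\dots,z_{t-1}$, then
$$
\mathbb E_{z_t}[M_tg]=0,\qquad\mathbb E_{z_t}\|M_tg\|_K^2\le\|g\|_\rho^2.\tag{3.2}
$$
The functions $f_t$, $u_t$ and $\bar f_t$ depend only on $z_1,\dots,z_{t-1}$.

We abbreviate $A_t=L+\lambda_tI$ and $r_t=\mathcal R(t,\lambda_t)$. Let $\tilde f_t$ be the linearized estimator for the first $t$ samples and the parameter $\lambda_t$, with $\tilde f_0=0$. For a given $T$, put $q_t=T/t$ for $1\le t\le T$, and $q_0=T+1$. From (2.2) and (3.1), for $1\le t\le T$,
$$
\lambda_T\le\lambda_t\le q_t\lambda_T,\qquad\delta_T\le\delta_t\le q_t\delta_T,\qquad r_t\le q_t^2r_T,\qquad\|f_{\mathcal H}\|_\rho^2\le4r_1.\tag{3.3}
$$
Also $\delta_t\le1/16$ and $\eta_t=(\lambda_t+\delta_t^{-2})^{-1}$. Thus $\eta_t\le\delta_t^2$ and $0\preceq I-\eta_tA_t\preceq I$. For $\mu\in[0,1]$, the numbers
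$$
\pi_0(\mu)=\prod_{j=1}^T(1-\eta_j(\mu+\lambda_j)),\qquad\pi_t(\mu)=\eta_t(\mu+\lambda_t)\prod_{j=t+1}^T(1-\eta_j(\mu+\lambda_j))\quad(1\le t\le T)
$$
are therefore nonnegative and sum to one.

The following lemma, proved in the Appendix, contains all that we need about the windows and the step sizes.

**Lemma 1.** *(a) For every $t$, $|W_t|\ge(1-\delta_t)t$ and $\min W_t\ge\delta_t^2t/2$.*

*(b) For every $\mu\in[0,1]$, $\sum_{t=0}^T\pi_t(\mu)(q_t^3-1)\le384\,\delta_T$. In particular, $\sum_{t=0}^T\pi_t(\mu)q_t^3\le25$.*

The constants $C$ in this section do not depend on $c_0$.

### 3.1 Error decomposition

**Lemma 2.** *We have $u_t=p_t-v_t-d_t$, where $p_1=v_1=d_1=0$ and*
$$
\begin{aligned}
p_{t+1}&=(I-\eta_tA_t)p_t+\eta_t\Big(Lf_{\mathcal H}+\frac1{|W_t|}\sum_{s\in W_t}\varepsilon_sK_{x_s}\Big),\\
v_{t+1}&=(I-\eta_tA_t)v_t+\frac{\eta_t}{|W_t|}\sum_{s\in W_t}M_s(f_s-f_{\mathcal H}),\\
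d_{t+1}&=(I-\eta_tA_t)d_t+\eta_tM_t(u_t-\bar f_t).
\end{aligned}
$$

*Proof.* Insert into (1.3) the identities
$$
\begin{aligned}
(f_s(x_s)-y_s)K_{x_s}&=L(f_s-f_{\mathcal H})+M_s(f_s-f_{\mathcal H})-\varepsilon_sK_{x_s},\\
(u_t(x_t)-\bar f_t(x_t))K_{x_t}&=L(u_t-\bar f_t)+M_t(u_t-\bar f_t).
\end{aligned}
$$
The two occurrences of $L\bar f_t$ cancel, and the claim follows by linearity. $\square$

We call $p_{T+1}-\tilde f_T$ the *tracking error*, and $v_t$ and $d_t$ the *sample errors*.

### 3.2 Estimates for the tracking error

**Lemma 3.** *For $0\le t\le T$ we have $\mathbb E\|\tilde f_t-\tilde f_T\|_\rho^2\le(q_t^3-1)r_T$. Moreover, $\mathbb E\|p_{T+1}-\tilde f_T\|_\rho^2\le C\delta_Tr_T$.*

*Proof.* Let $1\le t\le T$, let $W\subseteq\{1,\dots,t\}$ have $m\ge1$ elements, and set
$$
k=A_t^{-1}\Big(Lf_{\mathcal H}+\frac1m\sum_{s\in W}\varepsilon_sK_{x_s}\Big).
$$
The mean of $(k-\tilde f_T)^{[i]}$ has absolute value
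$$
\frac{|b_i|\mu_i(\lambda_t-\lambda_T)}{(\mu_i+\lambda_t)(\mu_i+\lambda_T)}\le\Big(\frac Tm-1\Big)\frac{|b_i|\lambda_T}{\mu_i+\lambda_T}.
$$
By (2.2), the number $\xi=T(\mu_i+\lambda_T)/(m(\mu_i+\lambda_t))$ lies in $[1,T/m]$. The variance of $(k-\tilde f_T)^{[i]}$ is therefore
$$
\sigma_i^2\,\frac{m(\xi-1)^2+T-m}{T^2(\mu_i+\lambda_T)^2}\le\Big(\frac Tm-1\Big)\frac{\sigma_i^2}{T(\mu_i+\lambda_T)^2}.
$$
Consequently,
$$
\mathbb E\big((k-\tilde f_T)^{[i]}\big)^2\le\big((T/m)^2-1\big)\mathcal R_i(T,\lambda_T).\tag{3.4}
$$
Since $\mu_i\le1\le T\lambda_T$, we also have
$$
\mathbb E\big(\tilde f_T^{[i]}\big)^2\le T^2\mathcal R_i(T,\lambda_T)\le(q_0^3-1)\mathcal R_i(T,\lambda_T).\tag{3.5}
$$
The first claim follows on summing over $i$, from (3.4) with $W=\{1,\dots,t\}$ or from (3.5).

Now let $k_t$ be the function $k$ for $W=W_t$, and let $k_0=0$. By Lemma 2, $p_{T+1}^{[i]}=\sum_{t=0}^T\pi_t(\mu_i)k_t^{[i]}$. By Lemma 1(a) and (3.3),
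$$
(T/|W_t|)^2\le q_t^2(1+3\delta_t)\le q_t^3(1+3\delta_T).
$$
Jensen's inequality, (3.4), (3.5) and Lemma 1(b) give
$$
\mathbb E\big((p_{T+1}-\tilde f_T)^{[i]}\big)^2\le\mathcal R_i(T,\lambda_T)\sum_{t=0}^T\pi_t(\mu_i)\big(q_t^3-1+3\delta_Tq_t^3\big)\le C\delta_T\mathcal R_i(T,\lambda_T).
$$
Summing over $i$ finishes the proof. $\square$

### 3.3 Estimates for the sample errors

In this subsection we assume that
$$
\mathbb E\|f_s-f_{\mathcal H}\|_\rho^2\le16r_s\qquad\text{for }1\le s\le T.\tag{3.6}
$$
This will be established by induction in Section 4.

**Lemma 4.** *Under (3.6), $\mathbb E\|v_{T+1}\|_\rho^2\le C\delta_Tr_T$.*

*Proof.* We can write $v_{T+1}=\sum_{s=1}^TQ_s(L)M_s(f_s-f_{\mathcal H})$, where
$$
Q_s(\mu)=\sum_{t\le T:\ s\in W_t}\frac{\pi_t(\mu)}{|W_t|(\mu+\lambda_t)}.
$$
Put $n=\delta_T^2T/2$. If $s\in W_t$ and $t\le T$, then $s\ge n/q_t$ by Lemma 1(a), so $1\le q_t\min\{1,s/n\}$. Also $1/|W_t|\le2q_t/T$. Hence Lemma 1(b) gives
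$$
Q_s(\mu)\le\frac{50\min\{1,s/n\}}{T(\mu+\lambda_T)},\qquad\text{so that}\qquad\mu Q_s(\mu)^2\le\frac{C\min\{1,s^2/n^2\}}{T^2\lambda_T}.
$$
By (3.2), the summands of $v_{T+1}$ are martingale differences. Using (3.2), (3.6) and $r_s\le(T/s)^2r_T$, we get
$$
\mathbb E\|v_{T+1}\|_\rho^2\le\frac{Cr_T}{\lambda_T}\sum_{s\ge1}\min\{s^{-2},n^{-2}\}\le\frac{2Cr_T}{\lambda_Tn}.
$$
Finally, $1/(\lambda_Tn)=2\delta_T$. $\square$

**Lemma 5.** *Under (3.6), $\sum_{t=1}^T\pi_t(0)\,\mathbb E\|d_{t+1}\|_\rho^2\le C\delta_Tr_T$.*

*Proof.* Write $\pi_t=\pi_t(0)$, $D_t=\mathbb E\|u_t-\bar f_t\|_\rho^2$ and $S=\sum_{t=1}^T\pi_t\eta_tD_t$. From (3.2) and $(I-\eta_tA_t)^2\preceq I-\eta_tA_t\preceq I$ we obtain
$$
\mathbb E\|d_{t+1}\|_K^2\le(1-\eta_t\lambda_t)\mathbb E\|d_t\|_K^2-\eta_t\mathbb E\|d_t\|_\rho^2+\eta_t^2D_t,\tag{3.7}
$$
$$
\mathbb E\|d_{t+1}\|_\rho^2\le\mathbb E\|d_t\|_\rho^2+\eta_t^2D_t.\tag{3.8}
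$$
Multiply (3.7) by $\pi_t/\eta_t$ and sum over $t$. For $t\ge2$ we have $(1-\eta_t\lambda_t)\pi_t/\eta_t\le\pi_{t-1}/\eta_{t-1}$, because $\lambda_t\le\lambda_{t-1}$. Since $d_1=0$, the terms in the norm $\|\cdot\|_K$ telescope and leave
$$
\sum_{t=1}^T\pi_t\,\mathbb E\|d_t\|_\rho^2\le S.\tag{3.9}
$$
By (3.8), the sum in the statement is thus at most $2S$.

It remains to bound $S$. Minkowski's inequality, (3.6), (3.3) and Lemma 1(a) give, for $t\le T$,
$$
\big(\mathbb E\|\bar f_t-f_{\mathcal H}\|_\rho^2\big)^{1/2}\le8\sqrt{r_t}\sum_{s\in W_t}\frac1s\le8\sqrt{r_t}\,\big(1+\ln(2/\delta_t^2)\big)\le C\sqrt{r_t/\delta_t}.
$$
We also have $\mathbb E\|p_t-v_t-f_{\mathcal H}\|_\rho^2\le Cr_t$. For $t=1$ this is contained in (3.3). For $t\ge2$ it follows from Lemmas 3 and 4 with $t-1$ in place of $T$, and from $r_{t-1}\le4r_t$. Therefore
$$
D_t\le2\,\mathbb E\|d_t\|_\rho^2+Cr_t/\delta_t.
$$
Since $\eta_t\le\delta_t^2\le1/4$, inequality (3.9) yields $S\le S/2+C\sum_{t=1}^T\pi_t\delta_tr_t$. By (3.3) and Lemma 1(b),
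$$
\sum_{t=1}^T\pi_t\delta_tr_t\le\delta_Tr_T\sum_{t=1}^T\pi_tq_t^3\le25\,\delta_Tr_T.\tag{3.10}
$$
As $S$ is finite, the lemma follows. $\square$

## 4 Learning sequence and offline estimator

### 4.1 Bounds for the learning sequence

*Proof of (2.5).* Assume (3.6), and write $\pi_t=\pi_t(0)$. The last line of (1.3) gives $f_{T+1}=\sum_{t=1}^T\pi_tu_{t+1}$. By Jensen's inequality and Lemma 2,
$$
\|f_{T+1}-\tilde f_T\|_\rho^2\le\pi_0\|\tilde f_T\|_\rho^2+4\sum_{t=1}^T\pi_t\Big(\|\tilde f_t-\tilde f_T\|_\rho^2+\|p_{t+1}-\tilde f_t\|_\rho^2+\|v_{t+1}\|_\rho^2+\|d_{t+1}\|_\rho^2\Big).
$$
Take expectations. The first term and the terms $\tilde f_t-\tilde f_T$ contribute at most $C\delta_Tr_T$ by Lemmas 3 and 1(b). The terms with $p_{t+1}$ and $v_{t+1}$ do so by (3.10), after applying Lemmas 3 and 4 with $t$ in place of $T$. The terms with $d_{t+1}$ do so by Lemma 5. Hence
$$
\mathbb E\|f_{T+1}-\tilde f_T\|_\rho^2\le C_*\delta_Tr_T,\tag{4.1}
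$$
with an absolute constant $C_*$ that does not depend on $c_0$.

Now fix $c_0=\max\{16,C_*\}^3$, so that $C_*\delta_T\le1$. Then (4.1) implies
$$
\mathbb E\|f_{T+1}-f_{\mathcal H}\|_\rho^2\le4r_T\le16r_{T+1},
$$
which extends (3.6) from $T$ to $T+1$. For $T=1$, (3.6) follows from (3.3). By induction, (4.1) holds for all $T$. $\square$

### 4.2 Linearization of the offline estimator

Fix $T$ and $\lambda$ with $a=1/(\lambda T)\le1$. Put
$$
A=L+\lambda I,\qquad L_ng=\frac1T\sum_{t=1}^ng(x_t)K_{x_t},\qquad G_n=(L_n+\lambda I)^{-1}.
$$
Note that the normalization is $1/T$ for every $n$. The Sherman–Morrison formula gives
$$
G_nK_{x_{n+1}}=(1+\ell_n)\,G_{n+1}K_{x_{n+1}},\qquad\ell_n=\frac1T\langle K_{x_{n+1}},G_nK_{x_{n+1}}\rangle_K\in[0,a].\tag{4.2}
$$

**Lemma 6.** *For $n\in\{T-1,T\}$ and every fixed $g\in\mathcal H_K$,*
$$
\mathbb E\|(G_n-A^{-1})g\|_\rho^2\le8a\|A^{-1}g\|_\rho^2.
$$

*Proof.* Let $u=A^{-1}g$ and $e=G_{n+1}g-u$. Then $(L_{n+1}+\lambda I)e=(L-L_{n+1})u$. Taking the inner product with $e$,
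$$
\langle L_{n+1}e,e\rangle_K=\langle(L-L_{n+1})u,e\rangle_K-\lambda\|e\|_K^2\le\frac{\|(L-L_{n+1})u\|_K^2}{4\lambda}.
$$
Splitting into variance and squared mean, we have
$$
\mathbb E\|(L-L_{n+1})u\|_K^2\le\frac{n+1}{T^2}\|u\|_\rho^2+\frac1{T^2}\|Lu\|_K^2\le\frac3T\|u\|_\rho^2.
$$
The function $e$ depends symmetrically on $x_1,\dots,x_{n+1}$. Therefore
$$
\mathbb E\,e(x_{n+1})^2=\frac T{n+1}\,\mathbb E\langle L_{n+1}e,e\rangle_K\le\frac{3a}4\|u\|_\rho^2.
$$
Pairing (4.2) with $g$ gives
$$
(G_ng-u)(x_{n+1})=(1+\ell_n)e(x_{n+1})+\ell_nu(x_{n+1}).
$$
Since $G_n$ is independent of $x_{n+1}$, the left-hand side has second moment $\mathbb E\|G_ng-u\|_\rho^2$. The right-hand side has second moment at most $(6a+2a^2)\|u\|_\rho^2$. $\square$

**Proposition 1.** *If $f_{\mathcal H}=f_\rho$ and $\lambda T\ge\kappa^2$, then*
$$
\mathbb E\|f_{\mathbf z,\lambda}-\tilde f_{\mathbf z,\lambda}\|_\rho^2\le\frac{18\kappa^2}{\lambda T}\,\mathcal R(T,\lambda).
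$$

*Proof.* From $f_{\mathbf z,\lambda}=\frac1T\sum_ty_tG_TK_{x_t}$ we obtain
$$
f_{\mathbf z,\lambda}-\tilde f_{\mathbf z,\lambda}=-\lambda(G_T-A^{-1})f_{\mathcal H}+\frac1T\sum_{t=1}^T\varepsilon_t(G_T-A^{-1})K_{x_t}.
$$
Given the inputs, the $\varepsilon_t$ are independent and centered, because $f_{\mathcal H}=f_\rho$. By symmetry, the expected squared norm therefore equals
$$
\mathbb E\|(G_T-A^{-1})\lambda f_{\mathcal H}\|_\rho^2+\frac1T\,\mathbb E\big[\varepsilon_T^2\|(G_T-A^{-1})K_{x_T}\|_\rho^2\big].
$$
By Lemma 6, the first term is at most $8a$ times the first term of (2.1). For the second, (4.2) gives
$$
(1+\ell_{T-1})(G_T-A^{-1})K_{x_T}=(G_{T-1}-A^{-1})K_{x_T}-\ell_{T-1}A^{-1}K_{x_T}.
$$
Condition on $z_T$ and apply Lemma 6 with $g=K_{x_T}$. This bounds the second term by $16a+2a^2\le18a$ times the second term of (2.1). $\square$

*Proof of (2.6) and of the corollaries.* By Proposition 1, $\mathbb E\|f_{\mathbf z,\lambda_T}-\tilde f_T\|_\rho^2\le18\delta_T^3r_T\le r_T/4$. The triangle inequality gives
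$$
\mathbb E\|f_{\mathbf z,\lambda_T}-f_\rho\|_\rho^2\ge r_T/4.\tag{4.3}
$$
Combining (2.5), Proposition 1 and (4.3) proves (2.6).

The triangle inequality also shows that both errors in Corollary 1 equal $(1+O(\delta_T^{1/2}))r_T$, with an absolute implied constant. Under the hypotheses of Corollary 2, the inequality $\lambda\mu^\beta/(\mu+\lambda)\le\lambda^\beta$ gives $r_T=O(\lambda_T^{2\beta}+\lambda_T^{-\nu}/T)$, which is the stated rate. $\square$

## 5 Error bounds for online gradient descent

### 5.1 A lower bound for all admissible parameters

**Proposition 2.** *For the kernel and distribution of (2.7), and all admissible parameters in (1.2),*
$$
\mathbb E\|\hat h-f_\rho\|_\rho^2\ge\sum_{k:\ 0<\mu_k\le1/12}\min\Big\{\frac{b_k^2}4,\ \frac1{1152\,\mu_kT^2}\Big\}.
$$

*Proof.* The constant $1$ and the functions $2\sqrt{\mu_k}\,\chi(x)\cos2\pi kx$ and $2\sqrt{\mu_k}\,\chi(x)\sin2\pi kx$, for $\mu_k>0$, form an orthonormal basis of $\mathcal H_K$. They are eigenfunctions of $L$ with eigenvalues $1$, $\mu_k$ and $\mu_k$. In particular, admissibility means $\eta_t(1+\gamma_t)\le1$. As in [20], we write the recursion with martingale differences $B_t$:
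$$
h_{t+1}=(I-\eta_t(L+\gamma_tI))h_t+\eta_t(Lf_\rho+B_t),\qquad B_t=L(h_t-f_\rho)+(y_t-h_t(x_t))K_{x_t}.\tag{5.1}
$$

*Step 1: the constant component fluctuates.* Let $a_t=\langle h_t,1\rangle_K$ and $V_t=2\,\mathbb Ea_t^2$. We have $\langle Lf_\rho,1\rangle_K=0$. The conditional variance of $\langle B_t,1\rangle_K$ is that of $y_t-h_t(x_t)$, which is at least $\mathbb E\varepsilon_t^2=1/2$. Hence
$$
V_{t+1}\ge(1-\eta_t(1+\gamma_t))^2V_t+\eta_t^2.\tag{5.2}
$$

*Step 2: the fluctuation enters every frequency.* Fix $k$ with $\mu=\mu_k\in(0,1/12]$. Let $P$ be the orthogonal projection onto the two basis functions of frequency $k$, and let $e=h_t-f_\rho$. Since $\|PK_x\|_K^2=4\mu\chi(x)$,
$$
\mathbb E_{z_t}\|PB_t\|_K^2=2\mu\int_0^1e(x)^2dx-\mu\|Pe\|_\rho^2\ge2\mu a_t^2.
$$
Here we used Bessel's inequality $\int_0^1e^2\ge a_t^2+2\|Pe\|_\rho^2$. Define
$$
F_t=\sum_{i=t+1}^{T+1}\omega_i\prod_{j=t+1}^{i-1}(1-\eta_j(\mu+\gamma_j))\in[0,1]\quad(0\le t\le T),\qquad S=\sum_{t=1}^T\eta_tF_t.
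$$
By (5.1), $P\hat h=\sum_{t=1}^T\eta_tF_t(\mu Pf_\rho+PB_t)$. On the range of $P$ we have $\|\cdot\|_\rho^2=\mu\|\cdot\|_K^2$. Therefore
$$
\mathbb E\|P(\hat h-f_\rho)\|_\rho^2\ge b_k^2(1-\mu S)^2+\mu^2\sum_{t=1}^T\eta_t^2F_t^2V_t.\tag{5.3}
$$
If $\mu S\le1/2$, this is at least $b_k^2/4$. From now on suppose that $S>1/(2\mu)$, so that $S>6$.

*Step 3: a small bias forces a large variance.* We have $F_T=\omega_{T+1}$ and
$$
F_{t-1}-F_t=\omega_t-\eta_t(\mu+\gamma_t)F_t.\tag{5.4}
$$
Summing (5.4) shows that $\sum_t\eta_t\gamma_tF_t\le1$.

Let $\tau=S/T$ and $U_t=\min\{V_t,\tau\}$. By (5.2),
$$
U_{t+1}\ge U_t-2\eta_t(1+\gamma_t)U_t+\min\{\tau-U_t,\eta_t^2\}.
$$
Both entries of the minimum are at least $\eta_t(\tau-U_t)-\tau^2/4$. For the first this holds because $\eta_t\le1$, and for the second by completing the square. Hence
$$
U_{t+1}-U_t+3\eta_tU_t+2\eta_t\gamma_t\tau\ge\eta_t\tau-\tau^2/4.\tag{5.5}
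$$
Summation by parts, $U_1=0$ and (5.4) give
$$
\sum_{t=1}^TF_t(U_{t+1}-U_t)=F_TU_{T+1}+\sum_{t=2}^T(F_{t-1}-F_t)U_t\le\tau.
$$
Multiplying (5.5) by $F_t$ and summing, we obtain
$$
3\sum_{t=1}^T\eta_tF_tU_t\ge\tau(S-3)-\frac{T\tau^2}4\ge\frac{\tau S}4.
$$
Now $U_t\le\sqrt{\tau V_t}$, so the Cauchy–Schwarz inequality yields
$$
\sum_{t=1}^T\eta_t^2F_t^2V_t\ge\frac1{\tau T}\Big(\frac{\tau S}{12}\Big)^2=\frac{S^3}{144\,T^2}\ge\frac1{1152\,\mu^3T^2}.
$$
Thus (5.3) is at least $1/(1152\mu T^2)$ in this case. Different frequencies are orthogonal in $\mathcal L^2_{\rho_X}$, so we may sum over $k$. $\square$

### 5.2 Proofs of Theorems 2 and 3

In the examples (2.7), noise occurs only at $x=2$, and $K_2$ is the constant function $1$. Hence
$$
\mathcal R(T,\lambda)=\sum_k\frac{\lambda^2b_k^2}{(\mu_k+\lambda)^2}+\frac1{2T(1+\lambda)^2}.\tag{5.6}
$$

*Proof of Theorem 2.* Let $k_0=\max\{6,T^{2/(2\alpha+2s+1)}\}$. For $k\ge k_0$ we have $\mu_k\le1/12$ and $1/(\mu_kT^2)\ge b_k^2$. Proposition 2 bounds the error below by $\frac1{1152}\sum_{k\ge k_0}k^{-2\alpha-1}$, which proves (2.8).

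Next choose $\beta$ with $1/(2\theta)<\beta<\alpha/(2s)$. Then $\beta<1$ and $\sum_kb_k^2\mu_k^{-2\beta}<\infty$. At $\lambda=\lambda_T$, the sum in (5.6) is thus $O(\lambda_T^{2\beta})=o(1/T)$. Since $T\lambda_T\to\infty$, Corollary 1 completes the proof. $\square$

*Proof of Theorem 3(a).* By rescaling, it suffices to construct an example with $\kappa^2=2$ for $2/T\le\lambda\le2$. Let $D=3\lceil(T/\lambda^2)^{1/4}\rceil$, which is comparable to $(T/\lambda^2)^{1/4}$. In (2.7) take $\mu_k=1/(4D)$ and $b_k^2=4D/T^2$ for $k\le D$, and $\mu_k=b_k=0$ otherwise. Then $\kappa^2=2$, and Proposition 2 gives
$$
\mathbb E\|\hat h-f_\rho\|_\rho^2\ge\frac{D^2}{288\,T^2}\ge\frac c{\lambda T^{3/2}}.
$$
By (5.6), $\mathcal R(T,\lambda)\le64D^4\lambda^2/T^2+1/(2T)\le C/T$. By Proposition 1, the offline error is also at most $C/T$. It is positive, since $f_{\mathbf z,\lambda}$ depends on the random signs. $\square$

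*Proof of Theorem 3(b).* We use the reductions and notation of Section 3. Let $\eta=1/(\lambda T)\le1/4$ and $\mathcal R=\mathcal R(T,\lambda)$. Write $h_t-f_\rho=g_t-d_t$, where $g_1=-f_\rho$, $d_1=0$ and
$$
g_{t+1}=(I-\eta L)g_t+\eta\varepsilon_tK_{x_t},\qquad d_{t+1}=(I-\eta L)d_t+\eta M_t(g_t-d_t).
$$
The function $\phi(\mu)=\frac1T\sum_{j=0}^{T-1}(1-\eta\mu)^j$ is at most $\min\{1,\lambda/\mu\}\le2\lambda/(\mu+\lambda)$. Computing coordinate by coordinate and using (3.1), we find
$$
\mathbb E\Big\|\frac1T\sum_{t=1}^Tg_t\Big\|_\rho^2\le\sum_i\phi(\mu_i)^2(b_i^2+\eta^2T\sigma_i^2)\le4\mathcal R,
$$
$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_\rho^2\le\sum_i\phi(\mu_i)(b_i^2+\eta^2T\sigma_i^2)\le2(1+1/\lambda)\mathcal R.
$$
Summing the analogue of (3.7) with $\lambda_t=0$ gives $\sum_{t=1}^T\mathbb E\|d_t\|_\rho^2\le\eta\sum_{t=1}^T\mathbb E\|g_t-d_t\|_\rho^2$. Since $\eta\le1/4$, it follows that
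$$
\frac1T\sum_{t=1}^T\mathbb E\|d_t\|_\rho^2\le\frac{4\eta}T\sum_{t=1}^T\mathbb E\|g_t\|_\rho^2\le8\eta(1+1/\lambda)\mathcal R.
$$
By Jensen's inequality, $\mathbb E\|\hat h-f_\rho\|_\rho^2\le C(1+1/(\lambda^2T))\mathcal R$. The claim now follows from (4.3). $\square$

## 6 Algorithms with limited memory

The proof of Theorem 4 uses a prior under which (1.1) is the posterior mean. The posterior mean applies a matrix that depends on the first half of the sample to the noise in the second half, and a small memory cannot describe this matrix.

We need two standard facts about an $n\times d$ matrix $U$ whose rows are independent and uniform on the unit sphere. Here $\|\cdot\|_F$ is the Frobenius norm.

**(F1)** If $n\ge Cd$, then with probability at least $1-2e^{-cn}$ all eigenvalues of $U^\top U$ lie in $[n/(4d),4n/d]$. See [18, Theorems 3.4.6 and 4.6.1].

**(F2)** If $d\ge3$ and $\Phi$ is a real function that is $\ell$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(|\Phi(U)-\mathbb E\Phi(U)|\ge r)\le2\exp(-(d-2)r^2/(2\ell^2))$. In particular, $\operatorname{Var}\Phi(U)\le C\ell^2/d$. This is concentration on a product of spheres, whose Ricci curvature is $d-2$; see [10, Section 2.3].

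*Proof of Theorem 4.* Throughout, $c_1$ is taken sufficiently large. Projecting $\hat f$ onto the linear functions does not increase its error. We may therefore write $\hat f(x)=\hat w\cdot x$, so that $\|\hat f-f_\rho\|_\rho^2=|\hat w-w|^2/d$.

Draw $w$ from $N(0,(\lambda T)^{-1}I)$. It suffices to prove the inequality after averaging both sides over $w$, and we may assume $\mathbb E|\hat w|^2<\infty$.

*Step 1: reduction to the estimation of a matrix.* Let $U$ be the $T\times d$ input matrix, $\mathbf y$ the output vector, and $H=(U^\top U+\lambda TI)^{-1}$. The posterior of $w$ is Gaussian with covariance $H$. Its mean $w_\lambda=HU^\top\mathbf y$ is the coefficient vector of $f_{\mathbf z,\lambda}$. Hence
$$
\mathbb E|\hat w-w|^2=\mathbb E|w_\lambda-w|^2+\mathbb E|\hat w-w_\lambda|^2,\qquad\mathbb E|w_\lambda-w|^2=\mathbb E\operatorname{tr}H.\tag{6.1}
$$
Multiplying the rows of $U$ by independent copies of $(\chi_d^2/d)^{1/2}$ produces a matrix $N$ with $N(0,I/d)$ rows and $\mathbb E[N^\top N\mid U]=U^\top U$. The trace of the inverse is convex. By Jensen's inequality and the formula for the inverse Wishart mean,
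$$
\mathbb E\operatorname{tr}H\le\mathbb E\operatorname{tr}(N^\top N)^{-1}=\frac{d^2}{T-d-1}\le\frac{2d^2}T.
$$
It therefore remains to prove
$$
\mathbb E|\hat w-w_\lambda|^2\ge c\,d^3/T^2.\tag{6.2}
$$

Let $U_1$ consist of the first $n=\lfloor T/2\rfloor$ rows of $U$, and $U_2$ of the others. Let $\zeta$ be the noise vector of the latter samples. Then $w_\lambda$ is the sum of $HU_2^\top\zeta$ and a term that does not involve $\zeta$. Bessel's inequality for the coordinates of $\zeta$ gives
$$
\mathbb E_\zeta|\hat w-w_\lambda|^2\ge\big\|\mathbb E_\zeta[\hat w\zeta^\top]-HU_2^\top\big\|_F^2.
$$
Condition on $w$, on $U_2$ and on the internal randomness of the algorithm. Assume that $U_2$ satisfies the conclusion of (F1), an event of probability at least $1/2$. Then $U_2^\top U_2\succeq\frac T{8d}I$. Multiplying the last matrix on the right by the orthogonal projection $U_2(U_2^\top U_2)^{-1}U_2^\top$, we obtain
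$$
\mathbb E_\zeta|\hat w-w_\lambda|^2\ge\|(Y-H)U_2^\top\|_F^2\ge\frac T{8d}\|Y-H\|_F^2,\tag{6.3}
$$
where $Y=\mathbb E_\zeta[\hat w\zeta^\top]U_2(U_2^\top U_2)^{-1}$. Under our conditioning, $Y$ is determined by the memory state, so it takes at most $2^{c_2d^2}$ values. The matrix $H$ is a function of $U_1$ alone, and the rows of $U_1$ remain independent and uniform.

*Step 2: $H$ has a large variance.* Let $U_1'$ be an independent copy of $U_1$, with corresponding matrix $H'$. Put
$$
\Delta=U_1^\top U_1-U_1'^\top U_1'=H^{-1}(H'-H)H'^{-1}.
$$
We have $\mathbb E\|\Delta\|_F^2=2n(1-1/d)\ge n$, and $\|\Delta\|_F\le2n$ always. If both $U_1$ and $U_1'$ satisfy the conclusion of (F1), then $H^{-1}$ and $H'^{-1}$ have operator norm at most $5T/d$, because $\lambda\le1/d$. The complementary event contributes at most $16n^2e^{-cn}\le n/2$ to $\mathbb E\|\Delta\|_F^2$. Therefore
$$
\sigma^2:=\mathbb E\|H-\mathbb EH\|_F^2=\tfrac12\mathbb E\|H-H'\|_F^2\ge\frac n4\Big(\frac d{5T}\Big)^4\ge c\,\frac{d^4}{T^3}.\tag{6.4}
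$$

*Step 3: no short list approximates $H$.* For every $U_1\in\mathbb R^{n\times d}$ we have $\|H\|\le8d/T$ and $\|U_1H\|^2\le\|H\|$. The derivative of $H$ in a direction $E$ is $-H(E^\top U_1+U_1^\top E)H$. Hence $U_1\mapsto H$ is Lipschitz for the Frobenius norms, with constant $\ell=2(8d/T)^{3/2}$.

For a fixed matrix $Y_0$, the function $\Phi=\|Y_0-H\|_F$ is thus $\ell$-Lipschitz, and $\mathbb E\Phi^2\ge\sigma^2$. By (F2) and (6.4), $\operatorname{Var}\Phi\le Cd^2/T^3\le\sigma^2/4$. Hence $\mathbb E\Phi\ge\frac34\sigma$, and (F2) gives
$$
\mathbb P(\Phi\le\sigma/2)\le2\exp(-c\,d\sigma^2/\ell^2)\le2\exp(-c\,d^2).
$$
For $c_2$ small enough, a union bound over the possible values of $Y$ shows that $\|Y-H\|_F\ge\sigma/2$ with conditional probability at least $1/2$. Together with (6.3) and (6.4), this proves (6.2) and the theorem. $\square$

## Appendix: Proof of Lemma 1

(a) Recall that $\delta_t$ is nonincreasing and less than $1$, and that $t\delta_t$ is increasing. In particular, $t_{k+1}>t_k$ for $k\ge0$. Let $t_k\le t<t_{k+1}$, so that $t\delta_t<t_k$.

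If $k=0$, then $W_t=\{1,\dots,t\}$ and $t\delta_t<1$, and both claims are clear.

If $k\ge1$, then $t_{k-1}\le t_k\delta_{t_k}\le t\delta_t$, which gives the bound on $|W_t|$. Moreover $t_k\ge2$, and the minimality of $t_k$ gives
$$
t\delta_t^2<t_k\delta_t\le2(t_k-1)\delta_{t_k-1}<2t_{k-1}=2\min W_t.
$$

(b) Write $\pi_t^T$ for $\pi_t(\mu)$ to display the dependence on $T$, with $\pi_0^0=1$. Let $\psi(t)=(t+1)(t+2)(t+3)$ and
$$
m_T=\sum_{t=0}^T\pi_t^T\Big(\frac{\psi(T)}{\psi(t)}-1\Big),\qquad m_0=0.
$$
For $t<T$ we have $\pi_t^T=(1-\eta_T(\mu+\lambda_T))\pi_t^{T-1}$, and the factor is at most $1-\eta_T\lambda_T=T/(T+\delta_T^{-1})$. Since $\psi(T)/\psi(T-1)=(T+3)/T$, it follows that
$$
m_T\le\frac{3+(T+3)m_{T-1}}{T+\delta_T^{-1}}.
$$
We claim that $m_T\le6\delta_T$. This is clear for $T=1$. For $T\ge2$, (3.3) gives
$$
(T+3)\delta_{T-1}\le\frac{T(T+3)}{T-1}\,\delta_T\le(T+8)\delta_T.
$$
By induction and $\delta_T^{-1}\ge16$,
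$$
m_T\le6\delta_T\,\frac{\frac12\delta_T^{-1}+T+8}{T+\delta_T^{-1}}\le6\delta_T.
$$
Finally, for $0\le t\le T$ and $j\in\{1,2,3\}$ we have $(T+j)/(t+j)\ge1+(q_t-1)/4$. Hence
$$
\frac{\psi(T)}{\psi(t)}-1\ge\Big(1+\frac{q_t-1}4\Big)^3-1\ge\frac{q_t^3-1}{64}.
$$
Therefore $\sum_t\pi_t^T(q_t^3-1)\le64m_T\le384\,\delta_T$. The second assertion follows from $\delta_T\le1/16$. $\square$
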